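# Full-Precision Quadratic Memory is Necessary for Linear Convergence in Feasibility Problems: The Deterministic Trade-off at Every Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the trade-off between memory and query complexity of deterministic algorithms for the feasibility problem, when the separation oracle may return any valid cut at each call. With $M$ bits of memory in dimension $d$, reaching accuracy $\epsilon$ takes
$$\epsilon^{-2}\,2^{-\Theta(M/d^2)}+\log(1/\epsilon)$$
queries, up to polynomial factors in $d$. This holds for all $\epsilon\le 1/d$ and all $M\ge Cd\log(1/\epsilon)$. In particular, linear convergence requires the $\Omega(d^2\log 1/\epsilon)$ bits used by cutting-plane methods. At high accuracy, the best previous lower bound was polynomial in $\log(1/\epsilon)$ for fixed $d$. Recursive cutting planes achieve such a rate when the oracle answers repeated queries identically, and our result shows that this assumption is worth an exponential factor. The same trade-off holds for the mistake bound of online learning of halfspaces with a margin.

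## 1 Introduction

In the feasibility problem, an unknown convex set $Q$ lies in the unit ball of $\mathbb R^d$ and contains a ball of radius $\epsilon$. An algorithm must find a point of $Q$. Each time it proposes a point outside $Q$, an oracle returns a hyperplane that separates this point from $Q$.

The two classical methods use very different resources. Gradient descent stores $O(d\log 1/\epsilon)$ bits and makes $O(1/\epsilon^2)$ queries. Vaidya's cutting-plane method stores $O(d^2\log 1/\epsilon)$ bits and makes the optimal $O(d\log 1/\epsilon)$ queries [8, 9, 10]. Woodworth and Srebro [2] asked what lies between these methods for convex optimization. Blanchard, Zhang and Jaillet [1] took up the question for the feasibility problem, and proved that nearly quadratic memory is needed for optimal query complexity. We address the general form of the question.

**Question.** What is the least number $T(d,M,\epsilon)$ of queries with which a deterministic algorithm using $M$ bits can solve the feasibility problem?

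The existing results suggest that the answer changes with the accuracy. For $\epsilon\ge e^{-d^{o(1)}}$, Blanchard [6] showed that algorithms with $d^{2-\Omega(1)}$ bits need a number of queries polynomial in $1/\epsilon$. For much smaller $\epsilon$, the recursive cutting-plane method [8] uses linear memory and only $(O(\log 1/\epsilon))^d$ queries. Yu and Blanchard [7] recently proved a lower bound of a similar form.

These results concern two different oracles. The lower bounds of [6, 7] allow a *general* oracle, whose choice of cut may depend on time. As noted in [7], the recursive method needs a *time-consistent* oracle, which always gives the same answer at the same point. We define $T(d,M,\epsilon)$ with the general oracle, and show that a single formula then holds at all accuracies.

Throughout, $c$ and $C$ denote positive universal constants, and $\log$ is in base 2.

**Theorem 1.** *For all $d\ge 24$, $M\geq 0$ and $\epsilon\in(0,1/2]$,*
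$$T(d,M,\epsilon)\ \ge\ \frac{c}{d^3\epsilon^2}\,2^{-32M/d^2}.$$

An algorithm that interpolates between gradient descent and the ellipsoid method has the same dependence on the memory.

**Theorem 2.** *For all $\kappa\ge d\ge 24$ and $\epsilon\in(0,1/2]$, a deterministic algorithm solves the feasibility problem with $O(d^2\log\kappa+d\log 1/\epsilon)$ bits and at most $\frac{2}{\kappa\epsilon^2}+100d^2\ln\kappa+1$ queries.*

**Corollary 3.** *For all $d\ge24$, $\epsilon\le 1/d$ and $M\ge Cd\log(1/\epsilon)$,*
$$c\left(\frac{2^{-32M/d^2}}{d^3\epsilon^2}+d\log\frac1\epsilon\right)\ \le\ T(d,M,\epsilon)\ \le\ C\left(\frac{d\,2^{-cM/d^2}}{\epsilon^2}+d^2\log\frac1\epsilon\right).$$

Thus every additional $d^2$ bits buy a constant factor in query complexity, until the cutting-plane rate is reached. This has three consequences.

- In any fixed dimension $d\geq 24$, making $\epsilon^{-o(1)}$ queries requires $(\frac1{16}-o(1))d^2\log(1/\epsilon)$ bits. Storing a $d\times d$ matrix at low precision is not enough.
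- If $\epsilon=d^{-\omega(1)}$ and $M=o(d^2\log 1/\epsilon)$, then $\epsilon^{-2+o(1)}$ queries are needed. Gradient descent therefore has the optimal exponent throughout this range.
- Time-consistency gives an exponential speedup. With $O(d\log1/\epsilon)$ bits, a time-consistent oracle needs $(O(\log 1/\epsilon))^d$ queries by [8], whereas a general oracle needs $cd^{-3}\epsilon^{-2+O(1/d)}$.

| Source | Memory | Accuracy | Query lower bound |
|---|---|---|---|
| [1] | $d^{2-\delta}$ | $\epsilon=\Theta(d^{-5/2})$ | $\tilde\Omega(d^{1+\delta})$ |
| [6] | $d^{1+\delta}$ | $e^{-d^{o(1)}}\le\epsilon\le d^{-1/2}$ | $d^{-0.01\delta}\epsilon^{-2\frac{1-\delta}{1+1.01\delta}+o(1)}$ |
| [7] | $d^{1+\delta}\log\frac1\epsilon$ | $\epsilon\le e^{-d}$ | $(d\log\frac1\epsilon)^{\tilde\Omega(d^{(1-\delta)/8})}$ |
| Theorem 1 | $d^{1+\delta}\log\frac1\epsilon$ | $\epsilon\le1/2$ | $cd^{-3}\epsilon^{-2+32/d^{1-\delta}}$ |

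*Table 1: Lower bounds for deterministic algorithms. The first holds for a time-consistent oracle, and the others use a general oracle.*

In online learning the examples are chosen by an adversary, so the question of consistency does not arise. The Perceptron makes $1/\epsilon^2$ mistakes on data with margin $\epsilon$ [11], while cutting-plane learners have a logarithmic dependence on $1/\epsilon$ [12]. Our argument applies here even to learners whose predictions are not given by a halfspace.

**Theorem 4.** *Let $d\ge25$ and $\epsilon\in(0,1/2]$. Every deterministic $M$-bit learner makes at least $cd^{-3}\epsilon^{-2}2^{-35M/d^2}$ mistakes on some sequence in $\mathbb R^d$ with margin $\epsilon$. Conversely, for every $\kappa\ge d$, some deterministic learner with $O(d^2\log\kappa+d\log1/\epsilon)$ bits makes at most $\frac2{\kappa\epsilon^2}+100d^2\ln\kappa$ mistakes on every such sequence.*

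Our lower bounds are for deterministic algorithms. They do not apply to minimization with an exact first-order oracle. The randomized and time-consistent trade-offs remain open, as does the best constant in the exponent.

### 1.1 Literature review

Marsden, Sharan, Sidford and Valiant [3] first proved that optimal query complexity in convex optimization requires superlinear memory. The requirement was raised to nearly quadratic in [1] for deterministic algorithms, and by Chen and Peng [4] for randomized ones. Menart, Nikolov and Shamir [5] strengthened both bounds. None of these query lower bounds exceeds $d^2$.

For feasibility, the strongest previous bounds are those of [6, 7] in Table 1. Both papers also treat randomized algorithms. The bound of [6] is stronger than ours when $\epsilon$ is close to $d^{-1/2}$, because we lose a factor $d^3$. Memory lower bounds for linear prediction from a stream appear in [13, 14].

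**Comparison with [1, 6, 7].** These proofs hide a large random matrix or subspace and force the algorithm to read it repeatedly. In [6, 7], several such subspaces are nested, and the cost multiplies across layers. Since there can be at most $d$ layers, those constructions do not give a rate polynomial in $1/\epsilon$ for fixed $d$. Our proof uses one layer and no orthogonal vector game. It exploits the fact that an adversary can change the part of the past that the algorithm has forgotten.

We adapt two known tools. The decomposition in Section 3.3 is a continuous analogue of the decomposition of high-entropy sources into dense ones by Göös, Lovett, Meka, Watson and Zuckerman [15]. Its role resembles that of the marked subspace in [5]. The estimate in Appendix A follows the Fourier-analytic proofs of projection theorems by Kaufman [16] and by Peres and Schlag [17].

Our algorithm combines perceptron steps with Shor's space dilation [18], in the spirit of the rescaled and second-order perceptrons [19, 20]. It limits the dilation so that the metric can be stored at low precision.

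### 1.2 Outline of paper

Section 2 gives the model and an overview of the proof. Section 3 proves Theorem 1. Section 4 proves Theorem 2 and Corollary 3, and Section 5 proves Theorem 4. The one analytic estimate that we need is proved in Appendix A.

## 2 Formal setup and overview of techniques

We use the memory model of [1, 2], allowing the algorithm to know the iteration number for free.

**Definition 5 ($M$-bit deterministic algorithm).** Such an algorithm starts in the state $s_0=0^M$. At iteration $t\geq1$ it queries $q_t=\psi_{\mathrm{query},t}(s_{t-1})\in\mathbb R^d$ and receives a response $g_t$. It then moves to the state $s_t=\psi_{\mathrm{update},t}(s_{t-1},q_t,g_t)\in\{0,1\}^M$. The query and update functions are arbitrary.

**Feasibility problem.** A convex set $Q$ inside the unit ball contains a ball of radius $\epsilon$, and stays fixed throughout the run. If $q_t\in Q$, the oracle returns $\mathsf{Success}$. Otherwise it returns any vector $g_t$ such that $\langle g_t,q_t-z\rangle>0$ for all $z\in Q$.

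We let $T(d,M,\epsilon)$ be the least $T$ such that some $M$-bit deterministic algorithm obtains $\mathsf{Success}$ within $T$ queries, for every $Q$ and every sequence of valid responses. Since the algorithm is deterministic, a hard sequence of responses can be fixed before the run.

**Online classification.** In each round, the learner receives an example $a\in\mathbb R^d$ with $\|a\|\le1$. It predicts a label from $a$, its state and the round number. It then sees the true label $y\in\{\pm1\}$ and updates its $M$-bit state. A sequence has margin $\epsilon$ if some unit vector $w$ satisfies $y\langle w,a\rangle\ge\epsilon$ in every round.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. A *flat* is an affine subspace. Two flats are *parallel* if they are translates of each other.

### 2.1 Overview of proof techniques and innovations

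**Rewriting the past.** The hard set $Q$ is a ball of radius $\epsilon$, whose center we call the target. Let $X_t(s)$ be the set of targets for which some valid sequence of $t$ cuts leads to the state $s$. Different targets may use different sequences. If $X_t(s)$ is nonempty for some $s$, then the algorithm needs more than $t$ queries.

**A moving flat.** Suppose that $X_t(s)$ contains most of a flat $F$, under a Gaussian measure on $F$. If the next query is far from $F$, one cut is valid for all of $F$, and nothing is lost. If the query is close to $F$, we translate $F$ by $O(\epsilon)$.

The translated flat may violate the cuts that we used for $F$. However, many other flats lead to the same state, and their points belong to $X_t(s)$ through other histories. We show that these points cover the translated flat almost as well as they covered $F$.

**Bounding the loss.** Our flats have $\Theta(d^2)$ parameters. A state can therefore locate the flat in all normal directions only up to about $1/\sigma$, where $\sigma=2^{O(M/d^2)}$. We split the flats belonging to one state into cells. In each cell, a random point of a random flat has a density that is smooth at scale $1/\sigma$ along some direction transverse to the flats.

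Averaging over two opposite translations in that direction cancels the first-order change. Each query then loses only $\mathrm{poly}(d)\,\epsilon^2\sigma^2$ of the measure, which gives Theorem 1.

## 3 Memory-constrained feasibility problem

### 3.1 Reduction from the feasibility problem to target systems

We first isolate the properties of the sets $X_t(s)$ that the proof uses.

**Definition 6.** Consider Borel sets $X_t(s)\subseteq\mathbb R^d$, indexed by $t\ge0$ and $s\in\{0,1\}^M$. A flat $F$ *survives* $(t,s)$ if $F\cap X_t(s)\subseteq X_{t+1}(s')$ for some state $s'$. The sets form an *$(M,\epsilon)$-target system* if the following hold.

1. Some $X_0(s)$ contains $\{u:\|u\|<1/2\}$.
2. For every $(t,s)$, among any two parallel flats at distance more than $2\epsilon$, at least one survives $(t,s)$.

Fix an $M$-bit deterministic algorithm. Any sequence of unit vectors $g_1,\dots,g_t$, given as responses, determines queries $q_1,\dots,q_t$ and a state $s_t$. Let $X_t(s)$ be the set of $u$ with $\|u\|<1/2$ for which some such sequence satisfies
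$$s_t=s\qquad\text{and}\qquad\langle g_i,q_i-u\rangle>\epsilon\quad\text{for all }i\le t.\tag{1}$$

**Proposition 7.** *These sets form an $(M,\epsilon)$-target system. If $\epsilon\le1/2$ and some $X_t(s)$ is nonempty, then on some instance the first $t$ queries all fail.*

**Proof.** Each $X_t(s)$ is a union of open sets, so it is open. The set $X_0(0^M)$ is the open ball of radius $1/2$.

For the second property, let $q=\psi_{\mathrm{query},t+1}(s)$. One of the two flats, say $F$, is at distance more than $\epsilon$ from $q$. Let $g$ be the unit vector pointing to $q$ from its projection on $F$. Then
$$\langle g,q-u\rangle=\operatorname{dist}(q,F)>\epsilon\qquad\text{for every }u\in F.$$
For each $u\in F\cap X_t(s)$, append $g$ to a sequence that satisfies (1) for $u$. This shows that $u\in X_{t+1}(s')$, where $s'=\psi_{\mathrm{update},t+1}(s,q,g)$ does not depend on $u$. Hence $F$ survives.

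Finally, let $u\in X_t(s)$, and let $Q$ be the closed ball of radius $\epsilon$ around $u$. It lies in the unit ball. By (1), each $g_i$ strictly separates $q_i$ from $Q$. ∎

### 3.2 Definition of the difficult class of flats

For $d\ge24$, set
$$j=\lfloor d/12\rfloor,\qquad n=2j,\qquad m=d-n,\qquad k=2n+2,\qquad N=n(m-k).$$
Then $j\ge2$ and $d/9\le n\le d/6$. The expression $N=n(d-3n-2)$ is concave in $n$. Evaluating it at $d/9$ and $d/6$, and using $2\le d/12$, gives
$$N\ge d^2/16\ge m+1.\tag{2}$$

Let $\lambda=1/(4\sqrt d)$. For $W\in\mathbb R^{n\times m}$, $b\in\mathbb R^n$ and $x\in\mathbb R^m$, define
$$u(W,b,x)=\lambda\,(x,\,Wx+b),\qquad F(W,b)=\{u(W,b,x):x\in\mathbb R^m\}.$$
Let $\pi$ be Lebesgue measure on $\mathbb R^{n\times m}$, scaled so that the ball $\{\|W\|_F^2\le n\}$ has measure one. The slopes of our flats range over
$$\Omega=\{W:\|W\|_F^2\le n,\ \|W\|\le4\}.$$
We will translate flats by changing $b$ by a vector of length $\gamma=9\epsilon/\lambda=36\epsilon\sqrt d$.

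**Lemma 8.** *We have $1/2\le\pi(\Omega)\le1$. For every $W\in\Omega$, the following hold.*

1. *If $x\sim\mathcal N(0,I_m)$, then $\mathbb P(\|u(W,0,x)\|<1/2)\ge3/4$.*
2. *For every $b$ and every unit vector $z\in\mathbb R^n$, the flats $F(W,b)$ and $F(W,b+\gamma z)$ are at distance more than $2\epsilon$.*

**Proof.** Let $G$ be a standard Gaussian $n\times m$ matrix. A uniform point $W$ of the Frobenius ball has the law of $rG/\|G\|_F$ for a random $r\le\sqrt n$. We use the standard bounds $\mathbb E\|G\|\le\sqrt n+\sqrt m$ (see [21]) and $\mathbb E\|G\|_F\ge\sqrt{nm-1}$. Since $G/\|G\|_F$ is independent of $\|G\|_F$, and $m\ge5n$,
$$\mathbb E\|W\|\le\sqrt n\,\frac{\mathbb E\|G\|}{\mathbb E\|G\|_F}\le2.$$
Markov's inequality gives $\pi(\Omega)\ge1/2$.

The first item follows from $\mathbb E\|u(W,0,x)\|^2\le\lambda^2d=1/16$ and Markov's inequality.

For the second item, the vector $(-W^\top z,z)$ has norm at most $\sqrt{17}$. Its inner product with points is constant on each of the two flats, and the two constants differ by $\lambda\gamma=9\epsilon>2\sqrt{17}\,\epsilon$. ∎

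### 3.3 Decomposing a family of flats into spread cells

**Definition 9.** A random matrix $Y\in\mathbb R^{n\times(m+1)}$ is *spread* if $\|Y\|_F^2\le n+1$ almost surely and
$$\mathbb P(\|Y^\top e-v\|\le r)\le2(2r)^k$$
for all unit vectors $e\in\mathbb R^n$, all $v\in\mathbb R^{m+1}$ and all $r>0$.

Write $\bar x=(x,1)$. The graph of $x\mapsto Y\bar x$ is a random flat. The next lemma, proved in Appendix A, says that a symmetric translation barely changes how much of this flat lies in any given set.

**Lemma 10.** *Let $Y$ be spread, and let $x\sim\mathcal N(0,I_m)$ be independent of $Y$. For every Borel set $X\subseteq\mathbb R^m\times\mathbb R^n$ and every $h\in\mathbb R^n$,*
$$\frac12\sum_\pm\mathbb P\big((x,Y\bar x\pm h)\in X\big)\ \ge\ \mathbb P\big((x,Y\bar x)\in X\big)-C_0d^2\|h\|^2,$$
*where $C_0$ is a universal constant.*

We now show that every large family of flats has a subfamily that becomes spread after a change of coordinates. Fix a Borel map $b:\Omega\to\mathbb R^n$ with $\|b(W)\|\le1$, and let $Z(W)=[\,W\mid b(W)\,]\in\mathbb R^{n\times(m+1)}$.

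A Borel set $P\subseteq\Omega$ with $\pi(P)>0$ is a *$\sigma$-cell* if there are an invertible matrix $S\in\mathbb R^{n\times n}$ and a matrix $Z_0$ such that:

- the matrix $S(Z(W)-Z_0)$ is spread when $W$ is uniform on $P$;
- the smallest singular value of $S$ is at most $\sigma$.

**Lemma 11.** *Every Borel set $U\subseteq\Omega$ with $\pi(U)\ge\theta>0$ contains a $\sigma$-cell with $\sigma=(2^{m+1}/\theta)^{1/N}$.*

**Proof.** For invertible $S$ and any $Z_0$, define
$$U(S,Z_0)=\{W\in U:\|S(Z(W)-Z_0)\|_F^2\le n+1\},$$
and give the pair $(S,Z_0)$ the score $\pi(U(S,Z_0))\,|\det S|^k$.

The map $W\mapsto SW$ has Jacobian $|\det S|^m$. Dropping the last column from the constraint therefore gives
$$\pi(U(S,Z_0))\le(1+1/n)^{nm/2}|\det S|^{-m}\le2^m|\det S|^{-m}.\tag{3}$$
Every score is thus at most $\min\{|\det S|^k,\,2^m|\det S|^{k-m}\}\le2^k$. The pair $(I,0)$ has score $\pi(U)\geq\theta$. Choose $(S,Z_0)$ whose score is at least half the supremum, and let $P=U(S,Z_0)$.

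This score is at least $\theta/2$. Hence $\pi(P)>0$, and (3) gives $|\det S|^{m-k}\le2^{m+1}/\theta$. The smallest singular value of $S$ is at most $|\det S|^{1/n}\le\sigma$.

It remains to show that $Y=S(Z(W)-Z_0)$ is spread on $P$. Fix $e,v,r$, and set
$$D=I+(r^{-1}-1)ee^\top,\qquad S'=\sqrt{\tfrac{n+1}{n+2}}\,DS,\qquad Z_0'=Z_0+S^{-1}ev^\top.$$
If $W\in P$ and $\|Y^\top e-v\|\le r$, then
$$\|DS(Z(W)-Z_0')\|_F^2=\|(I-ee^\top)Y\|_F^2+r^{-2}\|Y^\top e-v\|^2\le n+2,$$
so $W\in U(S',Z_0')$. Also,
$$|\det S'|=\Big(\frac{n+1}{n+2}\Big)^{n/2}\frac{|\det S|}r\ge\frac{|\det S|}{2r}.$$
The score of $(S',Z_0')$ is at most twice that of $(S,Z_0)$. Hence $\pi(U(S',Z_0'))\le2(2r)^k\pi(P)$, as required. ∎

### 3.4 Lower bound on the lifetime of a target system

**Proposition 12.** *Let $d\ge24$. In every $(M,\epsilon)$-target system in $\mathbb R^d$, and for every integer $0\le t\le cd^{-3}\epsilon^{-2}2^{-32M/d^2}$, some $X_t(s)$ is nonempty.*

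**Proof.** With $x\sim\mathcal N(0,I_m)$, define the Borel functions
$$f_t(W,b,s)=\mathbb P_x\big(u(W,b,x)\in X_t(s)\big),\qquad f_t(W,b)=\max_sf_t(W,b,s).$$
We construct Borel maps $b_t:\Omega\to\mathbb R^n$ with $\|b_t(W)\|\le1$, and track the potential
$$\Phi_t=\int_\Omega\Big(f_t(W,b_t(W))-\|b_t(W)\|^2\Big)\,d\pi(W).$$
If $\Phi_t>0$, some $X_t(s)$ is nonempty. Take $b_0=0$, so that $\Phi_0\ge3/8$ by Lemma 8. Given $b_t$, we will construct $b_{t+1}$ such that
$$\Phi_{t+1}\ge\Phi_t-\gamma^2\big(1+20C_0d^2\,2^{2M/N}\big).\tag{4}$$
Since $\gamma^2=1296\,d\epsilon^2$ and $N\ge d^2/16$, this proves the proposition.

*Flats that must move.* Call $W$ *safe* if $f_{t+1}(W,b_t(W))\ge f_t(W,b_t(W))$. For safe $W$ we keep $b_{t+1}(W)=b_t(W)$, which loses nothing.

Assign every other $W$ to the first state $s$ that maximizes $f_t(W,b_t(W),s)$. This partitions the unsafe slopes into Borel sets $U_s$. For $W\in U_s$, the flat $F(W,b_t(W))$ does not survive $(t,s)$, since otherwise $W$ would be safe. By Lemma 8 and Definition 6, both flats $F(W,b_t(W)\pm\gamma z)$ survive $(t,s)$ for every unit vector $z$. Therefore
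$$f_{t+1}(W,b_t(W)\pm\gamma z)\ge f_t(W,b_t(W)\pm\gamma z,s)\qquad(W\in U_s).\tag{5}$$

*Partition into cells.* We apply Section 3.3 with $b=b_t$. Let $\sigma_i=2^{(m+1+M+i)/N}$. For each $s$, and successively for $i=1,2,\dots$, take a maximal family of disjoint $\sigma_i$-cells in the part of $U_s$ that is not yet covered. Each family is countable, because cells have positive measure.

By Lemma 11, the part of $U_s$ left after stage $i$ has measure less than $2^{-M-i}$. The cells thus cover $U_s$ up to a null set, on which we keep $b_t$. Summed over all $2^M$ states, the cells of stage $i$ have measure at most $2^{1-i}$. Write $\sigma(P)=\sigma_i$ for a cell $P$ of stage $i$. Using (2),
$$\sum_P\pi(P)\sigma(P)^2\le\sum_{i\ge1}2^{1-i}\cdot4\cdot2^{2M/N}\cdot2^{i/2}\le20\cdot2^{2M/N}.\tag{6}$$

*Moving one cell.* Let $P\subseteq U_s$ be a cell, with matrices $S$ and $Z_0$. Choose a unit vector $z$ with $\|Sz\|\le\sigma(P)$. Put $Y=S(Z(W)-Z_0)$ and
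$$X=\{(x,y):\lambda(x,\,S^{-1}y+Z_0\bar x)\in X_t(s)\}.$$
For every real $\tau$, we have $u(W,b_t(W)+\tau z,x)\in X_t(s)$ exactly when $(x,Y\bar x+\tau Sz)\in X$. Lemma 10 with $h=\gamma Sz$, together with (5), gives
$$\frac12\sum_\pm\int_Pf_{t+1}(W,b_t(W)\pm\gamma z)\,d\pi\ \ge\ \int_Pf_t(W,b_t(W))\,d\pi-C_0d^2\gamma^2\sigma(P)^2\pi(P).$$
Moreover, $\frac12\sum_\pm\|b_t\pm\gamma z\|^2=\|b_t\|^2+\gamma^2$. So for one of the two signs, setting $b_{t+1}=b_t\pm\gamma z$ on $P$ lowers the contribution of $P$ to the potential by at most
$$\gamma^2\big(1+C_0d^2\sigma(P)^2\big)\pi(P).$$
Summing over cells and using (6) gives (4).

Finally, wherever $\|b_{t+1}(W)\|>1$, reset $b_{t+1}(W)=0$. The integrand was negative there and becomes nonnegative, so (4) still holds. ∎

**Proof of Theorem 1.** Apply Proposition 12 to the target system of Proposition 7, with $t=\lfloor cd^{-3}\epsilon^{-2}2^{-32M/d^2}\rfloor$. On some instance the first $t$ queries fail, so the algorithm needs at least $t+1$ queries. ∎

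**Remark 13.** Suppose that an algorithm never repeats a query when run with a time-consistent oracle. By induction, its queries along the hard sequence are distinct, because every prefix with distinct queries extends to a time-consistent oracle for $Q$. Theorem 1 therefore holds for this algorithm in the time-consistent model of [1] as well. In that model, the trade-off can be beaten only by asking the oracle again for old cuts.

## 4 A matching algorithm

The algorithm stores a point $q$, a positive definite matrix $A$ and a counter $i$. If the metric $A$ is already dilated enough along the current cut, it takes a gradient step in that metric. Otherwise it takes an ellipsoid step. Write $\|v\|_A^2=v^\top Av$, and set
$$\alpha=\frac1{10d},\qquad\eta=\frac{\alpha^2}4,\qquad\zeta=\epsilon^2\kappa^{-9},\qquad R_i=(1+\alpha^2)^{i/2}.$$

**Algorithm 1.** Start with $q=0$, $A=I$ and $i=0$. Repeat the following steps.

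1. Query $q$, and stop on $\mathsf{Success}$. Otherwise normalize the response to a unit vector $g$, and let $\ell=(g^\top A^{-1}g)^{1/2}$.
2. *Gradient step.* If $\ell\le1/\kappa$, set $q\leftarrow q-\epsilon A^{-1}g/\ell^2$.
3. *Dilation step.* If $\ell>1/\kappa$, set
$$q\leftarrow q-\frac{\alpha R_i}{2(1+\alpha)}\,\frac{A^{-1}g}{\ell},\qquad A'=A+\alpha\,\frac{gg^\top}{\ell^2}.$$
Round each entry of $A'$ to the nearest multiple of $\eta/d$, add $\frac\eta2I$, and store the result as $A$. Increase $i$ by one.
4. Round $q$ to the nearest point of $\zeta\mathbb Z^d$.

**Proposition 14.** *Let $\kappa\ge d\ge24$, $\epsilon\leq1/2$ and $\|u\|\le1$. Suppose that every normalized cut satisfies $\langle g,q-u\rangle\ge\epsilon$. Then Algorithm 1 receives at most $\frac2{\kappa\epsilon^2}+100d^2\ln\kappa$ cuts, and uses $O(d^2\log\kappa+d\log1/\epsilon)$ bits.*

**Proof.** Entrywise rounding changes $A'$ by at most $\eta/2$ in operator norm. Hence $A\succeq I$ throughout, and a dilation step stores a matrix $A_{\rm new}$ with
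$$A'\preceq A_{\rm new}\preceq A'+\eta I\preceq(1+\eta)A'.\tag{7}$$

*Number of dilation steps.* Each dilation multiplies $\det A$ by at least $1+\alpha$. It increases $\operatorname{tr}A$ by at most $\alpha\kappa^2+d\eta\le\kappa^2$. By the arithmetic-geometric mean inequality,
$$(1+\alpha)^{i/d}\le\operatorname{tr}(A)/d\le1+i\kappa^2/d.$$
At $i=\lceil100d^2\ln\kappa\rceil$, the left side is at least $\kappa^9$ and the right side is at most $\kappa^6$. This value is therefore never reached. At all times,
$$i\le100d^2\ln\kappa,\qquad R_i^2\le\kappa,\qquad\|A\|\le\kappa^7.$$

*Number of gradient steps.* Let $\Psi=\|q-u\|_A^2$. The slack $R_i^2-\Psi$ starts nonnegative. We show by induction that it never decreases, and that each gradient step increases it by at least $\epsilon^2\kappa^2/2$.

Step 4 moves $q$ by at most $\zeta\sqrt d\,\kappa^{7/2}\le\epsilon^2\kappa^{-5}$ in the $A$-norm. When $\Psi\le\kappa$, it therefore increases $\Psi$ by at most
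$$3\epsilon^2\kappa^{-9/2}\le\min\{\alpha^2/4,\ \epsilon^2\kappa^2/2\}.\tag{8}$$

Before rounding, a gradient step changes $\Psi$ by
$$\frac{\epsilon^2-2\epsilon\langle g,q-u\rangle}{\ell^2}\le-\epsilon^2\kappa^2.$$
With (8), this proves the claim for gradient steps.

For a dilation step, let $\tau=\langle g,q-u\rangle/\ell$. By Cauchy–Schwarz and the induction hypothesis, $\tau\in[0,R_i]$. Let $h=\alpha R_i/(2(1+\alpha))$. Before any rounding, the new value of $\Psi$ is
$$\Psi-2h\tau+h^2+\alpha(\tau-h)^2=\Psi+\alpha\tau(\tau-R_i)+\frac{\alpha^2R_i^2}{4(1+\alpha)}\le\Psi+\frac{\alpha^2R_i^2}4.$$
By (7), rounding $A'$ adds at most $2\eta R_i^2=\alpha^2R_i^2/2$. The result is at most $R_{i+1}^2\le\kappa$, so by (8), rounding $q$ adds at most $\alpha^2/4$. The total increase is at most $\alpha^2R_i^2=R_{i+1}^2-R_i^2$, which proves the claim for dilation steps.

The slack never exceeds $\kappa$. Hence there are at most $2/(\kappa\epsilon^2)$ gradient steps.

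*Memory.* The entries of $A$ are multiples of $\eta/(2d)$ and are bounded by $\kappa^7$. The coordinates of $q$ are multiples of $\zeta$, and $\|q\|\le1+\sqrt\kappa$. Together with the counter, this takes $O(d^2\log\kappa+d\log1/\epsilon)$ bits. ∎

**Proof of Theorem 2.** Let $u$ be the center of a ball of radius $\epsilon$ inside $Q$. Every valid unit cut satisfies $\langle g,q-u\rangle\ge\epsilon$, so Proposition 14 applies. If queries must lie in the unit ball, then at a point with $\|q\|>1$ the algorithm uses the valid cut $q/\|q\|$ without calling the oracle. ∎

**Proof of Corollary 3.** The lower bound combines Theorem 1 with the memory-independent bound $\Omega(d\log1/\epsilon)$ of [9].

For the upper bound, let $\kappa=\min\{2^{cM/d^2},\epsilon^{-2}\}$. Choose $c$ small enough that the algorithm of Theorem 2 fits in $M$ bits whenever $\kappa\geq d$. In that case, Theorem 2 gives the claim.

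If $\kappa<d$, then $d\,2^{-cM/d^2}>1$. We then use gradient descent, that is, gradient steps with $A=I$. This takes $O(1/\epsilon^2)$ queries and $O(d\log1/\epsilon)$ bits [2, 8]. ∎

## 5 Memory-constrained online classification

**Proof of Theorem 4.** Fix a learner. Let $X_t(s)$ be the set of $u\in\mathbb R^{d-1}$ with $\|u\|<1/2$ for which there is a sequence of $t$ labeled examples $(a_i,y_i)$ such that:

- the learner errs on all of them and ends in the state $s$;
- $y_i\langle a_i,(u,1)\rangle>\sqrt2\,\epsilon$ for every $i$.

Such a sequence has margin $\epsilon$, since $\|(u,1)\|\le\sqrt2$. The sets are open, and $X_0(0^M)$ is the open ball of radius $1/2$. We check that they form an $(M,2\epsilon)$-target system.

Take two parallel flats at distance more than $4\epsilon$. If one of them misses the open ball of radius $1/2$, it survives trivially. Otherwise, there is a unit vector $g$ such that $\langle g,\cdot\rangle$ takes constant values $\theta_1,\theta_2\in(-1/2,1/2)$ on the two flats, with $\theta_1-\theta_2>4\epsilon$. Consider the example
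$$a=\frac1{\sqrt2}\Big(g,\,-\frac{\theta_1+\theta_2}2\Big),\qquad\|a\|\le1.$$
The quantity $\langle a,(u,1)\rangle$ exceeds $\sqrt2\epsilon$ on the first flat and is below $-\sqrt2\epsilon$ on the second. In round $t+1$, the prediction on $a$ from the state $s$ is wrong for one of the flats. Appending $a$ with that flat's label shows that the flat survives.

Proposition 12 in dimension $d-1$ now gives the lower bound, since $32/(d-1)^2\le35/d^2$ for $d\ge25$. Rounding down to an integer only changes $c$, because one mistake can always be forced.

For the upper bound, predict the sign of $\langle q,a\rangle$, where $q$ is the current point of Algorithm 1. After a mistake, give the algorithm the cut $g=-ya/\|a\|$. If $w$ is a unit separator with margin $\epsilon$, then $\langle g,q-w\rangle\ge\epsilon$. Proposition 14 with $u=w$ bounds the number of mistakes and the memory. ∎

## A Smoothness of spread families of flats

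We use Kolmogorov's inequality [22]: if $j\ge2$, and $\varphi\in C^j(\mathbb R)$ and $\varphi^{(j)}$ are bounded, then
$$\|\varphi''\|_\infty\le2\,\|\varphi\|_\infty^{1-2/j}\,\|\varphi^{(j)}\|_\infty^{2/j}.\tag{9}$$
We also use the bound $\omega_n\le(C/n)^{n/2}$ on the volume of the unit ball of $\mathbb R^n$. Recall that $n=2j=\Theta(d)$ and $k-1=2n+1$.

**Proof of Lemma 10.** Write $Y=[\,V\mid\beta\,]$, so that $Y\bar x=Vx+\beta$. For fixed $x$, let $p_x$ be the law of $Vx+\beta$ and let $\hat p_x$ be its characteristic function.

*Anti-concentration of the slope.* Fix a unit vector $e$, a vector $v\in\mathbb R^m$ and $r\le1$. Since $|\langle\beta,e\rangle|\le\sqrt{n+1}$, the range of $\langle\beta,e\rangle$ is covered by at most $2\sqrt{n+1}/r$ intervals of length $2r$. Apply Definition 9 with radius $\sqrt2\,r$ for each interval. This gives
$$\mathbb P(\|V^\top e-v\|\le r)\le\frac{4\sqrt{n+1}}r(3r)^k=12\sqrt{n+1}\,(3r)^{2n+1}\le(6r)^{2n+1}.\tag{10}$$
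The final bound holds trivially for $r>1$.

*Fourier decay.* Let $[\,V'\mid\beta'\,]$ be an independent copy of $Y$. Integrating over the Gaussian vector $x$ first,
$$\mathbb E_x|\hat p_x(\xi)|^2=\mathbb E\,e^{i\langle\xi,(V-V')x+\beta-\beta'\rangle}\le\mathbb E\,e^{-\|(V-V')^\top\xi\|^2/2}.$$
Condition on $V'$ and apply (10) with $e=\xi/\|\xi\|$. The right side equals
$$\int_0^\infty\tau e^{-\tau^2/2}\,\mathbb P\big(\|(V-V')^\top\xi\|\le\tau\big)\,d\tau\ \le\ \Big(\frac\rho{\|\xi\|}\Big)^{2n+1},\qquad\rho=6\sqrt{2n+1}.$$
Here we used $\int_0^\infty\tau^{l+1}e^{-\tau^2/2}d\tau=2^{l/2}\Gamma(l/2+1)\le l^{l/2}$ with $l=2n+1$.

We also have $|\hat p_x|\le1$. Define $H_x=\int\|\xi\|^{2j}|\hat p_x(\xi)|^2d\xi$. In polar coordinates,
$$\mathbb E_xH_x\le n\omega_n\left(\int_0^\rho r^{2n-1}dr+\rho^{2n+1}\int_\rho^\infty r^{-2}dr\right)\le2n\,\omega_n\rho^{2n}\le(Cd)^j.$$
Thus, for almost every $x$, the measure $p_x$ has a density in the Sobolev space $H^j(\mathbb R^n)$. We denote this density by $p_x$ too.

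*From $L^2$ to $L^1$.* The density $p_x$ is supported in the ball of radius $\sqrt{(n+1)(1+\|x\|^2)}$. Let $v_x$ be the volume of this ball. We have
$$\mathbb E\|x\|^{2j}=m(m+2)\cdots(m+2j-2)\le d^j,$$
so Minkowski's inequality gives
$$\mathbb E_xv_x\le\omega_n(n+1)^j(d+1)^j\le(Cd)^j.$$
By Cauchy–Schwarz and Plancherel, $\|\partial_w^jp_x\|_{L^1}\le B_x:=\sqrt{v_xH_x}$ for every unit vector $w\in\mathbb R^n$. A second application of Cauchy–Schwarz gives $\mathbb E_xB_x\le(Cd)^j$.

*Interpolation.* Write $h=\|h\|w$ with $w$ a unit vector, and define
$$\varphi_x(\tau)=\mathbb P_Y\big((x,Y\bar x+\tau w)\in X\big)=\int\mathbf 1_X(x,y)\,p_x(y-\tau w)\,dy.$$
For almost every $x$, the derivatives of $p_x$ up to order $j$ lie in $L^1$. Hence $\varphi_x\in C^j(\mathbb R)$, with $0\le\varphi_x\le1$ and $\|\varphi_x^{(j)}\|_\infty\le B_x$. By (9), $\|\varphi_x''\|_\infty\le2B_x^{2/j}$. Taylor's formula then gives
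$$\tfrac12\big(\varphi_x(\|h\|)+\varphi_x(-\|h\|)\big)\ge\varphi_x(0)-B_x^{2/j}\|h\|^2.$$
Finally, take the expectation over $x$. Since $j\ge2$, Jensen's inequality gives $\mathbb E_xB_x^{2/j}\le(\mathbb E_xB_x)^{2/j}\le C_0d^2$, which proves the lemma. ∎
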